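# The topological complexity of Simultaneous Unitary Similarity is $n^2+O(n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the branches that an algorithm for Simultaneous Unitary Similarity (S.U.S) must have. The input consists of complex $n\times n$ matrices $A_1,\dots,A_p,B_1,\dots,B_p$, promised to satisfy $UA_lU^*=B_l$ for some unitary $U$. The output is such a $U$. Following Smale, continuous operations are free and only branching is counted.

Every exact algorithm has at least $n^2$ branches, already for $p=1$. Conversely, $n^2+\lfloor 3(n-1)/2\rfloor$ continuous rules suffice for every $p$. For bounded inputs and any positive tolerance, an arithmetic algorithm with $n^2+\lfloor (n-1)/2\rfloor$ branches suffices. This drops to $n^2$ on compact sets of inputs with no repeated irreducible summand. For some such set, $n^2$ is optimal when $p\ge n$ and the tolerance is small.

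Canonical forms cost more. If the branch depends only on the similarity class and $n\ge2$, the least number of branches is $\Theta(pn^2)$. For diagonal $U$ it is exactly $pn(n-1)-n+2$.

## 1 Introduction

Unitary similarity of collections of matrices can be decided by comparing traces of words [4], or by reducing the matrices block by block, as Littlewood [2] and Sergeichuk [3] do. Harikrishna, Rao and Ramakrishnan [1] give a reduction of cost $O(pn^4)$ for S.U.S. They extend it to Simultaneous Unitary Equivalence (S.U.Eq), where the equations are $UA_lV^*=B_l$. Their algorithm splits $U$ into diagonal blocks until it reaches a *Solution form*, and then determines the blocks along paths in a graph.

This procedure distinguishes many cases. It asks which eigenvalues coincide and which submatrices vanish, and each of the $n^{n-2}$ labelled trees can occur as its graph. We ask how many cases are unavoidable.

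Smale [6] introduced this measure, the *topological complexity*, for finding roots of polynomials, and Vassiliev [7] found its asymptotic value for that problem. For unitary similarity, Paulsen [10] showed that a single matrix of size $n\ge3$ has no continuous canonical form. Ziegler [11] counted the discrete advice needed for diagonalization, in a model that allows multivalued outputs. Work on approximate equivalence, such as [5], concerns running time. We know of no earlier determination of the number of branches for S.U.S.

We show that the number is $n^2+O(n)$, uniformly in $p$, for solvable inputs of bounded norm and for zero or sufficiently small tolerance. In one setting we find it exactly. For small positive tolerance and $p\ge n$, it equals $n^2$ on the worst compact set of inputs whose Solution form has diagonal $U$.

Section 2 proves these bounds and treats S.U.Eq. Section 3 collects them. Section 4 shows that for canonical forms with invariant branches, the count must grow linearly with $p$.

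Several tools are borrowed. The cup product method is Schwarz's [8]. The product that yields the first $n^2-n+1$ branches is the one used for symplectic manifolds in [9]. The successive perturbations in Theorem 2 resemble arguments in [11]. Taking a generic element of an approximate commutant is an idea of Maehara and Murota [12], and our general position arguments are of the kind used in [13]. The main new ingredients are the family of inputs that forces the last $n-1$ branches, and a reduction of all inputs to a space whose dimension does not depend on $p$.

## 2 Branching in the S.U.S and S.U.Eq problems

As in each iteration of [1], we let $U=\mathrm{diag}(U_1,\dots,U_d)$ have prescribed block sizes $n_1+\dots+n_d=n$. The S.U.S problem itself is the case $d=1$. Let $\mathcal M$ be the algebra of block-diagonal matrices with these sizes, let $G$ be its unitary group, and put
$$D=n_1^2+\dots+n_d^2=\dim_{\mathbb C}\mathcal M=\dim G .$$
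The matrices $A_l,B_l$ need not lie in $\mathcal M$.

Let $\mathcal S_p$ be the compact set of inputs $z=(A_l,B_l)_{l=1}^p$ that have a solution in $G$ and satisfy $\|A_l\|\le1$. Unmarked matrix norms are operator norms.

**Definition 1:** An *$\varepsilon$-solution* of $z$ is a matrix $M\in\mathcal M$ with $\|M^*M-I\|\le\varepsilon$ and $\|MA_l-B_lM\|\le\varepsilon$ for all $l$.

**Definition 2:** For $S\subseteq\mathcal S_p$, let $N_\varepsilon(S)$ be the least number of subsets that cover $S$ and on each of which an $\varepsilon$-solution can be chosen continuously. The subsets are arbitrary.

Consider a finite computation tree made of continuous operations and binary tests. Its *branches* are its leaves. The output is continuous on the inputs that reach a given leaf, so a tree that finds $\varepsilon$-solutions on $S$ has at least $N_\varepsilon(S)$ branches. Tests inside subroutines, such as an eigenvector routine, are counted.

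### 2.1 The simplest case, diagonal $U$

Let $d=n$. Form the graph of non-zero entries, put $u_i=1$ at the least vertex of each component, and propagate along paths. The result does not depend on the paths. Among inputs with a given number of components, the components are locally constant, so this solution is continuous. Hence $n$ cases suffice.

To see why one case is not enough, take the equation $u_1|\zeta|\bar u_2=\zeta$ for $|\zeta|\le1$. On the boundary circle it forces $u_1\bar u_2=\zeta$, and this has no continuous non-vanishing extension to the disc. A path on $n$ vertices supplies $n-1$ such discs. We will show that their cost adds to the cost of matching two eigenbases.

### 2.2 Solution spaces and algorithm flow

Define a positive semidefinite operator $\Delta_z$ on $\mathcal M$, with the Frobenius inner product, by
$$\langle X,\Delta_zX\rangle=e_z(X)^2:=\sum_l\big(\|XA_l-B_lX\|_F^2+\|XA_l^*-B_l^*X\|_F^2\big).$$
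Then $\|\Delta_z\|\le 8p$. The identity
$$XY^*ZA-BXY^*Z=(XA-BX)Y^*Z-X(YA^*-B^*Y)^*Z+XY^*(ZA-BZ)$$
gives, for $\|X\|,\|Y\|,\|Z\|\le1$,
$$e_z(XY^*Z)\le e_z(X)+e_z(Y)+e_z(Z).\tag{1}$$

**Definition 3:** A *solution space* is a complex subspace $\mathcal H\subseteq\mathcal M$ that contains a unitary and is closed under $(X,Y,Z)\mapsto XY^*Z$. We topologize these spaces by their orthogonal projections $\Pi_{\mathcal H}$.

If $U\in\mathcal H$ is unitary, then $\mathcal C=U^*\mathcal H=\operatorname{span}\mathcal H^*\mathcal H$ is a unital $*$-algebra. In particular, the polar factor $Y(Y^*Y)^{-1/2}$ of an invertible $Y\in\mathcal H$ lies in $\mathcal H$.

Write $\mathcal C\cong M_{m_1}\oplus\dots\oplus M_{m_k}$, and define the *rank* and the *defect* of $\mathcal H$ by
$$\operatorname{rk}=\sum_a m_a,\qquad \mu=\sum_a(m_a-1).$$
These are the ranks of the unitary group of $\mathcal C$ and of its commutator subgroup. Both are therefore monotone under inclusion, with $1\le\operatorname{rk}\le n$ and $0\le\mu\le n-d$.

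By (1), $\mathcal H_z=\ker\Delta_z$ is a solution space. Its unitary elements are the exact solutions of $z$. We call its defect the defect of $z$. For $d=1$, defect zero means that no irreducible summand of the collection is repeated. In the terms of [1], the $m_a$ are the sizes of the free blocks of the Solution form, so defect zero means that the reduction ends with a diagonal $U$.

Our algorithm uses a fixed real polynomial $q$ and fixed matrices $R_1,\dots,R_N\in\mathcal M$.

> **Input:** $z\in\mathcal S_p$.
>
> **Filter:** Compute $Y_k=q(\Delta_z)R_k$ for $k=1,\dots,N$.
>
> **Branch:** Split the current set of indices into two nearly equal halves. Keep the half with the larger sum of $|\det Y_k|^2$. Repeat until one index $k$ remains.
>
> **Output:** A polynomial approximation to the polar factor of $Y_k$.

It has $N$ branches and makes at most $\lceil\log_2N\rceil$ comparisons on each input.

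### 2.3 Lower bounds

The first lemma replaces arbitrary subsets by open ones.

**Lemma 1:** Let $f$ be a continuous map from a subset $E$ of a metric space to a normed space, and let $\delta>0$. There are an open set $O\supseteq E$ and a continuous map $g$ on $O$ with the following properties.

1. For each $y\in O$, some $z\in E$ satisfies $\operatorname{dist}(y,z)<\delta$ and $\|g(y)-f(z)\|<\delta$.
2. On $E$ we have $\|g-f\|<2\delta$.

**Proof:** For $z\in E$ choose $0<r_z<\delta$ such that $\|f-f(z)\|<\delta$ on $E\cap B(z,2r_z)$. Let $O=\bigcup_z B(z,r_z)$, take a locally finite partition of unity $(\rho_z)$ subordinate to these balls, and put $g=\sum_z\rho_zf(z)$.

Given $y$, choose the $z$ of largest radius with $\rho_z(y)>0$. The ball $B(z,2r_z)$ contains $y$ and every centre that contributes to $g(y)$. Both claims follow. ∎

Consequently, for every $\varepsilon'>\varepsilon$, the set $S$ has a cover by $N_\varepsilon(S)$ relatively open sets carrying continuous $\varepsilon'$-solutions.

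**Definition 4:** *The test family.* Let $F$ be the set of tuples $P=(P_1,\dots,P_n)$ obtained by conjugating the coordinate projections by an element of $G$. It is a product of flag manifolds, of complex dimension $f=(D-n)/2$. Over $(P,Q)\in F\times F$ take the Hermitian line bundles
$$L_j=Q_j\mathcal MP_j\quad(j\le n),\qquad \Lambda_j=L_j\otimes\overline{L_{j+1}}\quad(j<n).$$
We regard $u\otimes\bar v\in\Lambda_j$ as the map $X\mapsto uXv^*$ on $n\times n$ matrices.

Let $\mathcal Y$ be the compact space of triples $(P,Q,\zeta)$ with $\zeta_j\in\Lambda_j$ and $t_j:=|\zeta_j|\le1$ for $j<n$. For $1\le k\le 2n-1$, let $J_k$ have ones on the $k$th antidiagonal and zeros elsewhere. Define the Hermitian matrices
$$K_0=\sum_j jP_j,\qquad K_k=\sum_{j<n}t_j\,(P_jJ_kP_{j+1}+P_{j+1}J_kP_j),$$
$$K_0'=\sum_j jQ_j,\qquad K_k'=\sum_{j<n}\big(\zeta_j(J_k)+\zeta_j(J_k)^*\big).$$
The input attached to $(P,Q,\zeta)$ is
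$$A_l=\frac{K_{2l-2}+\mathrm iK_{2l-1}}{n+4},\qquad B_l=\frac{K'_{2l-2}+\mathrm iK'_{2l-1}}{n+4},\qquad l=1,\dots,n.$$
It depends continuously on the point of $\mathcal Y$. For $M\in\mathcal M$, put
$$u_j(M)=Q_jMP_j\in L_j,\qquad \sigma_j(M)=u_j(M)\otimes\overline{u_{j+1}(M)}\in\Lambda_j .$$

**Lemma 2:** These inputs lie in $\mathcal S_n$ and have defect zero. There is $\varepsilon_0>0$, depending only on the block sizes, such that every $2\varepsilon_0$-solution $M$ of such an input satisfies:

1. $u_j(M)\ne0$ for all $j$.
2. $\operatorname{Re}\langle\sigma_j(M),\zeta_j\rangle>0$ whenever $t_j\ge1/2$.

**Proof:** We have $\|K_0\|=n$ and $\|K_k\|\le2$ for $k\ge1$, which gives the norm bound.

A unitary $M$ carries $K_0$ to $K_0'$ exactly when $M=\sum_j u_j$ with unit vectors $u_j\in L_j$. Such an $M$ carries every $K_k$ to $K_k'$ exactly when $t_j\sigma_j(M)$ and $\zeta_j$ agree on every $J_k$.

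For non-zero vectors $v,w$, the numbers $v^*J_kw$ are the coefficients of a product of two non-zero polynomials. They do not all vanish; this is Hopf's non-singular bilinear map. An element of $\Lambda_j$ is therefore determined by its values on the $J_k$, and the condition becomes
$$t_j\,\sigma_j(M)=\zeta_j\qquad(j<n).\tag{2}$$
This can be solved successively for $u_2,\dots,u_n$. The defect is zero because $K_0$ has simple spectrum.

Exact solutions have $|u_j|=1$ and $\langle\sigma_j,\zeta_j\rangle=t_j$. If no $\varepsilon_0$ worked, compactness would give an exact solution violating one of the two claims. ∎

**Theorem 1:** Let $0\le\varepsilon\le\varepsilon_0$. For every $p\ge1$ there is a compact set $S\subseteq\mathcal S_p$ of inputs of defect zero with $N_\varepsilon(S)\ge D-n+1$. For $p\ge n$ there is such a set with $N_\varepsilon(S)\ge D$.

**Proof:** We use rational cohomology. Let $x_j\in H^2(F)$ be the Chern class of the range of $P_j$. The hyperplane class $\Omega$ of the Plücker–Segre embedding of $F$ is a linear combination $\sum_j\lambda_jx_j$, and $\Omega^f\ne0$. Put
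$$\omega=\sum_j\lambda_jc_1(L_j)=1\times\Omega-\Omega\times1 .$$
Then
$$\omega^{2f}=(-1)^f\binom{2f}{f}\,\Omega^f\times\Omega^f\ne0 .$$

Call an open set of parameters *good* if it carries a continuous $2\varepsilon_0$-solution. By Lemma 2, each $L_j$ is trivial over a good set $O$. Hence $\omega$ lifts to a class relative to $O$.

First restrict to $\zeta=0$. Only $A_1$ and $B_1$ are non-zero, so these inputs make sense for every $p$. If $2f$ good sets covered $F\times F$, the product of the lifts of $\omega$ would lie in $H^*(F\times F,F\times F)=0$. So at least $2f+1=D-n+1$ good sets are needed. Lemma 1 now gives the first claim.

For the second claim, use all of $\mathcal Y$ and pad the inputs with zero matrices. Let $\mathcal Y_j$ be the open subset $\{t_j>1/2\}$. Pull back the Thom class of $\Lambda_j$ along $\zeta_j$ to obtain
$$\theta_j\in H^2(\mathcal Y,\mathcal Y_j).$$
The product of the $\theta_j$ is the Thom class of $\bigoplus_j\Lambda_j$. By the Thom isomorphism [15],
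$$\omega^{2f}\,\theta_1\cdots\theta_{n-1}\ne0\quad\text{in }H^*\Big(\mathcal Y,\bigcup_j\mathcal Y_j\Big).\tag{3}$$

Let $O$ be good, with solution $M$. By Lemma 2, the segment from $\zeta_j$ to $\sigma_j(M)$ avoids zero on $O\cap\mathcal Y_j$, and $\sigma_j(M)$ avoids zero on all of $O$. So $\theta_j$ restricts to zero in
$$H^2(O,O\cap\mathcal Y_j)\cong H^2(O\cup\mathcal Y_j,\mathcal Y_j).$$
By the exact sequence of the triple, $\theta_j$ lifts to $H^2(\mathcal Y,O\cup\mathcal Y_j)$.

Suppose that $D-1=2f+(n-1)$ good sets cover $\mathcal Y$. Use one of them to lift each factor of (3). The product of the lifts lies in $H^*(\mathcal Y,\mathcal Y)=0$, which contradicts (3). Lemma 1 finishes the proof. ∎

For exact solutions the restriction on $p$ can be removed.

**Theorem 2:** $N_0(\mathcal S_p)\ge D$ for every $p\ge1$.

**Proof:** It suffices to treat $p=1$. Let $S_1,\dots,S_N$ cover $\mathcal S_1$ and carry continuous exact solutions $U_i$. Apply Lemma 1 with a sufficiently small $\delta<1/(10N)$. This gives open sets $O_i\supseteq S_i$ and continuous $2\varepsilon_0$-solutions $M_i$ on them, with $\|M_i-U_i\|<2\delta$ on $S_i$.

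We first show that some test input with $\zeta=0$ lies in at least $D-n+1$ of the $O_i$. Suppose not. Take a partition of unity $(\rho_i)$ on $F\times F$ subordinate to the preimages of the $O_i$. For non-empty $I\subseteq\{1,\dots,N\}$, let $V_I$ be the open set on which
$$\min_{i\in I}\rho_i>\max\big(\{0\}\cup\{\rho_i:i\notin I\}\big).$$
The sets $V_I$ with a given value of $|I|$ are disjoint and good, so their union is good. The unions for $|I|=1,\dots,D-n$ cover $F\times F$. This contradicts the proof of Theorem 1.

Fix such a pair $(P,Q)$, and unit vectors $v_j,w_j$ in the ranges of $P_j,Q_j$. These identify each $\Lambda_j$ with $\mathbb C$. For small $\zeta\in\mathbb C^{n-1}$, define an input by
$$(n+4)A=K_0+\mathrm i\sum_j|\zeta_j|\,(v_jv_{j+1}^*+v_{j+1}v_j^*),$$
$$(n+4)B=K_0'+\mathrm i\sum_j(\zeta_jw_jw_{j+1}^*+\bar\zeta_jw_{j+1}w_j^*).$$
It is solvable, and its exact solutions again satisfy (2).

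Start at $\zeta=0$ and change $\zeta_1,\dots,\zeta_{n-1}$ in turn. Before step $j$, let $I$ be the set of indices $i$ such that $O_i$ contains the current input. Among the $(N+1)$st roots of unity there is one, say $u$, at distance at least $1/N$ from all the numbers $\sigma_j(M_i)$ with $i\in I$.

Set $\zeta_j=tu$ with $t>0$. For small $t$, the new input remains in these $O_i$ and satisfies
$$|\sigma_j(M_i)-u|>\frac1{2N}\qquad(i\in I).$$
If it belonged to $S_i$ for some $i\in I$, then (2) would give $\sigma_j(U_i)=u$, and so
$$|\sigma_j(M_i)-u|\le4\delta+4\delta^2<\frac1{2N}.$$
Hence it belongs to some $S_i\subseteq O_i$ with $i\notin I$. Each step thus enlarges $I$, and $N\ge(D-n+1)+(n-1)=D$. ∎

### 2.4 Upper bounds

The dimension of $\mathcal S_p$ grows with $p$, but the chains of solution spaces form a much smaller set. We use the standard dimension theory of semialgebraic sets [14]. We also use the fact that a unital $*$-subalgebra of a finite-dimensional $C^*$-algebra is determined up to unitary conjugacy by the sizes and multiplicities of its simple summands [16, Ch. III]. In particular, there are finitely many conjugacy classes.

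**Lemma 3:** The chains $\mathcal H_1\subsetneq\dots\subsetneq\mathcal H_r$ of solution spaces of defect at most $\mu$ form a compact semialgebraic set of real dimension at most
$$2D-2+\mu-(r-1).$$
This set is empty if $r-1>n-1+\mu$.

**Proof:** Choose a unitary $U\in\mathcal H_1$. Then $\mathcal H_i=U\mathcal C_i$ for a chain of algebras $\mathcal C_i$. Let $G_i$ be their unitary groups and put $h_i=\dim G_i$.

Conjugating from the top of the chain downwards shows that the chains of algebras form finitely many $G$-orbits. Given the algebras, the spaces are determined by the coset $UG_1$. The chains of spaces therefore form finitely many orbits of $G\times G$, so their set is compact and semialgebraic.

The coset $UG_1$ contributes $D-h_1$ dimensions, and $\mathcal C_r$ contributes at most $D-h_r$. Given $\mathcal C_{i+1}$, the choices of $\mathcal C_i$ of a given isomorphism type form finitely many $G_{i+1}$-orbits. Each has dimension at most $h_{i+1}-h_i$.

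This last bound improves by one if $\operatorname{rk}\mathcal H_i<\operatorname{rk}\mathcal H_{i+1}$. Let $\kappa_{ab}$ be the multiplicity of summand $a$ of $\mathcal C_i$ in summand $b$ of $\mathcal C_{i+1}$. Every row sum of $\kappa$ is at least one, and when the rank increases, some row sum is at least two. The commutant of $\mathcal C_i$ in $\mathcal C_{i+1}$ has dimension $\sum\kappa_{ab}^2$, so it is larger than the centre of $\mathcal C_i$. Its unitary group and $G_i$ both normalize $\mathcal C_i$. Hence the normalizer has dimension greater than $h_i$.

If the ranks are equal, every row sum is one. Since the inclusion is proper, $\mathcal C_{i+1}$ then has fewer summands, and the defect increases. So there are at most $\mu$ steps of equal rank, and at most $n-1$ other steps. This proves the bound on $r$. The dimensions add up to at most
$$2(D-h_1)-(r-1-\mu),$$
and $h_1\ge1$. ∎

**Definition 5:** Let $W_\mu$ be the set of convex combinations $\sum_i s_i\Pi_{\mathcal H_i}$ taken along the chains of Lemma 3.

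The weights add $r-1$ dimensions, so $W_\mu$ is compact and semialgebraic, with
$$\dim W_\mu\le2D-2+\mu.\tag{4}$$

The map $z\mapsto\Pi_{\mathcal H_z}$ is discontinuous. Averaging over many scales gives a continuous substitute that stays near $W_\mu$.

**Lemma 4:** Let $S\subseteq\mathcal S_p$ be a compact set of inputs of defect at most $\mu$. There are real polynomials $q_T$ such that, uniformly for $z\in S$ as $T\to\infty$,
$$\operatorname{dist}\big(q_T(\Delta_z),W_\mu\big)\to0,\qquad \|\Delta_z\,q_T(\Delta_z)\|\to0 .$$

**Proof:** Let $T>D$ be an integer. For $j=1,\dots,T$, choose a continuous function $\psi_j:[0,\infty)\to[0,1]$ that equals $1$ on $[0,T^{-j-1}]$ and $0$ on $[T^{-j},\infty)$. Let $q_T$ approximate $T^{-1}\sum_j\psi_j$ within $1/T$ on $[0,8p]$. The second limit is immediate.

All but at most $D$ of the intervals $(T^{-j-1},T^{-j})$ contain no eigenvalue of $\Delta_z$. For these $j$, the operators $\psi_j(\Delta_z)$ are nested spectral projections, and at most $D$ of them are distinct. The operator $q_T(\Delta_z)$ lies within $(D+1)/T$ of a convex combination of them.

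Let $\Pi$ be one of these projections, with index $j$. Let $X,Y,Z$ lie in its range and have Frobenius norm one. By (1), $e_z(XY^*Z)^2\le9T^{-j-1}$. Since $\Delta_z\ge T^{-j}(I-\Pi)$, we obtain
$$\|(I-\Pi)(XY^*Z)\|_F^2\le 9/T .\tag{5}$$

Now take any sequences $T\to\infty$ and $z_T\in S$. Pass to a subsequence along which $z_T\to z$, the number of projections is constant, and the projections and weights converge. Each limiting range has three properties.

- It is closed under $XY^*Z$, by (5).
- It contains a unitary, namely a limit point of exact solutions of $z_T$.
- It lies in $\mathcal H_z$, because $\Delta_{z_T}\le1/T$ on the approximating ranges.

The limiting ranges therefore form a chain of solution spaces of defect at most $\mu$. Every limit point of $q_T(\Delta_{z_T})$ lies in $W_\mu$, which proves the first limit. ∎

**Theorem 3:** Let $S\subseteq\mathcal S_p$ be a compact set of inputs of defect at most $\mu$, and let $\varepsilon>0$. With suitable constants and
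$$N=D+\lfloor\mu/2\rfloor,$$
the algorithm of Section 2.2 returns an $\varepsilon$-solution for every input in $S$. Apart from its comparisons, it uses only addition, subtraction and multiplication.

**Proof:** Each $\Theta\in W_\mu$ fixes a unitary in the smallest space of its chain. So $R\mapsto\det(\Theta R)$ is a non-zero complex polynomial on $\mathcal M$, and its zero set has real codimension two. By (4), the set
$$\{(\Theta,R_1,\dots,R_N):\Theta\in W_\mu,\ \det(\Theta R_k)=0\text{ for all }k\}$$
has dimension at most
$$2D-2+\mu+N(2D-2)<2DN.$$
Choose $(R_1,\dots,R_N)$ outside its projection to $\mathcal M^N$. By compactness, there is $\eta>0$ with $\sum_k|\det(\Theta R_k)|^2\ge2\eta$ on $W_\mu$.

Take $q=q_T$ from Lemma 4. For large $T$ we have $\sum_k|\det Y_k|^2\ge\eta$ on $S$. Each comparison keeps at least half of the sum, so the selected matrix has
$$|\det Y_k|^2\ge\eta/(2N).$$
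It therefore lies in a compact set of invertible matrices that does not depend on $T$.

Also $\Delta_zY_k\to0$ uniformly. In every limit point $(z,Y)$ as $T\to\infty$, the matrix $Y$ is an invertible element of $\mathcal H_z$, so its polar factor is an exact solution. Hence, for large $T$, the polar factor of $Y_k$ is an $\varepsilon/2$-solution throughout $S$.

Finally, in $Y_k(Y_k^*Y_k)^{-1/2}$, replace $x^{-1/2}$ by a sufficiently close polynomial on a compact interval of positive numbers. ∎

**Theorem 4:** For every $p$,
$$N_0(\mathcal S_p)\le D+(n-d)+\lfloor(n-1)/2\rfloor .$$
This bound is attained by a tree whose operations are continuous and semialgebraic.

**Proof:** Let $N$ be the stated number and put $\mu=n-d$. Given $R_1,\dots,R_N$, let $E_1$ be the set of all solution spaces, and define
$$E_{k+1}=\{\mathcal H\in E_1:\mathcal H\supsetneq\mathcal H'\text{ for some }\mathcal H'\in E_k\}\cup\{\mathcal H\in E_k:\det(\Pi_{\mathcal H}R_k)=0\}.$$
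Limits of projections preserve rank, so strict inclusion is a closed relation. By induction, the $E_k$ are compact, semialgebraic, decreasing, and closed under passing to larger solution spaces.

A member of $E_{N+1}$ is reached by $N$ steps. Each step is either a strict inclusion or a determinant equation in its own matrix $R_k$. Suppose there are $r-1$ inclusions. For a fixed chain, the equations have real codimension $2(N-r+1)$ in $\mathcal M^N$. Since $r-1\le n-1+\mu$,
$$2(N-r+1)>2D-2+\mu-(r-1).$$
There are finitely many patterns of steps. By Lemma 3, a generic choice of the $R_k$ therefore makes $E_{N+1}$ empty.

On $S_k=\{z:\mathcal H_z\in E_k\setminus E_{k+1}\}$, output the polar factor of $\Pi_{\mathcal H_z}R_k$. This is an exact solution. If $z_i\to z$ within $S_k$, then each limit point of $\mathcal H_{z_i}$ belongs to $E_k$ and is contained in $\mathcal H_z$. It equals $\mathcal H_z$, because $\mathcal H_z\notin E_{k+1}$. So the rule is continuous on $S_k$.

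The same argument shows that the sets $\{z:\mathcal H_z\in E_k\}$ are closed. The tree finds $k$ by testing whether the distances to these sets vanish. ∎

### 2.5 The S.U.Eq problem

**Corollary 1:** Let $m\ge n$ and $p\ge2$. The least number of continuous rules that exactly solve all solvable S.U.Eq inputs of size $m\times n$ and norm at most one lies between $n^2$ and $m^2+n^2+\frac32(m+n)$.

**Proof:** For the upper bound, apply Theorem 4 to the unknown $\mathrm{diag}(U,V)$ and the matrices $\left(\begin{smallmatrix}0&A_l\\0&0\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}0&B_l\\0&0\end{smallmatrix}\right)$.

For the lower bound, given unitarily similar $n\times n$ matrices $A,B$, put
$$A_1=B_1=\binom{I}{0},\qquad A_2=\binom{A}{0},\qquad B_2=\binom{B}{0},$$
and let the other matrices be zero. This input is solvable. Every solution satisfies $VA_1^*A_2V^*=B_1^*B_2$, that is, $VAV^*=B$. Now apply Theorem 2. ∎

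## 3 Topological Complexity

For the S.U.S problem we have $d=1$, $D=n^2$ and $\mu\le n-1$. Theorems 1–4 give the following bounds on the least number of branches, where $0<\varepsilon\le\varepsilon_0(n)$.

| Inputs | Tolerance | Lower bound | Upper bound |
|---|---|---|---|
| $\mathcal S_p$, any $p$ | $0$ | $n^2$ | $n^2+\lfloor3(n-1)/2\rfloor$ |
| $\mathcal S_p$, any $p$ | $\varepsilon$ | $n^2-n+1$ | $n^2+\lfloor(n-1)/2\rfloor$ |
| $\mathcal S_p$, $p\ge n$ | $\varepsilon$ | $n^2$ | $n^2+\lfloor(n-1)/2\rfloor$ |
| Worst compact set of defect zero, $p\ge n$ | $\varepsilon$ | $n^2$ | $n^2$ |

Smale counts the test nodes of the tree, which are one fewer than its branches. With tolerance $\varepsilon$, the least possible number of comparisons on a worst-case input is $2\log_2n+O(1)$.

The upper bounds concern branching only. We do not bound the degree of $q$, and we claim no improvement in the running time of [1].

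## 4 Canonical Forms

The reduction in [1] is also proposed as a way to classify a single collection. Choosing a representative of each class turns out to need more branches than solving for $U$.

**Definition 6:** A *canonical form* is a map $c$ on collections $A=(A_1,\dots,A_p)$ that is constant on each $G$-similarity class and has $c(A)$ similar to $A$. It has $N$ *invariant branches* if there is a cover by $N$ sets, each a union of classes, on each of which $c$ is continuous.

**Theorem 5:** Let $n\ge2$, and let $N$ be the least number of invariant branches of a canonical form.

1. For diagonal $U$, $N=pn(n-1)-n+2$.
2. For $G=U(n)$,
$$(2p-1)\max\Big(1,\frac{n^2}{4}-1\Big)\le N\le(2p-1)n^2+2 .$$

**Proof:** Both lower bounds use one observation. Let $\Sigma$ be a compact smooth manifold of collections whose stabilizers consist of scalars, and suppose it is invariant under a torus $\mathbb T\subseteq G/U(1)$. Over $X=\Sigma/\mathbb T$, the similarity classes form a smooth principal $G/U(1)$-bundle $\mathcal E$.

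A branch of $c$ gives a continuous section of $\mathcal E$ over a subset of $X$. Lemma 1, followed by nearest-point projection to the fibres, gives a section over an open neighbourhood of that subset. So $N$ open sets trivializing $\mathcal E$ cover $X$. Any cohomology class $x$ that vanishes on all such sets satisfies $x^N=0$.

*Part 1, lower bound.* Put $b=pn(n-1)-(n-1)$. Let $\Sigma$ consist of the collections with zero diagonals such that, for each $j\ge2$, the vector
$$\big((A_l)_{ij},\ \overline{(A_l)_{ji}}\big)_{l\le p,\ i<j}\in\mathbb C^{2p(j-1)}$$
has length one. Their graphs are connected, so their stabilizers are scalar.

Take $\mathbb T=G/U(1)$. Forming the quotient one vertex at a time exhibits $X$ as an iterated projectivization of sums of line bundles. It is a projective manifold of complex dimension
$$\sum_{j=2}^n\big(2p(j-1)-1\big)=b.$$
Its second cohomology is spanned by Chern classes of line bundles associated with $\mathcal E$. A hyperplane class $x$ therefore vanishes wherever $\mathcal E$ is trivial. Since $x^b\ne0$, we have $N\ge b+1$.

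*Part 1, upper bound.* Form the multigraph with one edge for each non-zero off-diagonal entry, and choose a spanning forest greedily in a fixed order of the entries. Let $c(A)$ be the unique similar collection whose entries on this forest are positive. Group the inputs by the dimension of the cycle space of the graph, which lies between $0$ and $b$.

Suppose $A^{(k)}\to A$ within one group. Eventually the graph of $A^{(k)}$ contains that of $A$, so the two graphs have the same cycles. The greedy rule rejects exactly the edges that come last in some cycle. Hence the forest of $A^{(k)}$ contains that of $A$. Every limit point of $c(A^{(k)})$ is thus similar to $A$ and positive on its forest, so it equals $c(A)$. This gives $b+1$ branches.

*Part 2, lower bound.* If $n$ is odd, put $k=(n-1)/2$. If $n$ is even, let $k$ be the odd member of $\{n/2,\,n/2-1\}$. Then $k(n-k)\ge\max(1,n^2/4-1)$, and some prime $\ell$ divides $n$ but not $k$.

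We specify a collection by its $2p$ Hermitian real and imaginary parts. The first is $\mathrm{diag}(1,\dots,n)$. The others are
$$\begin{pmatrix}\mathbf 1_k&Z_j\\Z_j^*&\mathbf 1_{n-k}\end{pmatrix},\qquad j=1,\dots,2p-1,\qquad\sum_j\|Z_j\|_F^2=1,$$
where $\mathbf 1_k$ is the $k\times k$ matrix of ones. A unitary in the stabilizer must be diagonal, and then it is scalar because the graph is connected.

These collections form a sphere $\Sigma\subset\mathbb C^s$, where $s=(2p-1)k(n-k)$. The circle $\mathrm{diag}(\lambda I_k,I_{n-k})$ acts on it by scalar multiplication, so $X=\mathbb{CP}^{s-1}$. The bundle $\mathcal E$ is the projective frame bundle of
$$V=L^{\oplus k}\oplus\mathbb C^{n-k},$$
where $L$ is the Hopf line bundle.

Wherever $\mathcal E$ is trivial, $V$ is a sum of $n$ copies of one line bundle, so $c_1(V)$ vanishes modulo $\ell$. But $c_1(V)=k\,c_1(L)$ has non-zero $(s-1)$st power in $H^*(X;\mathbb F_\ell)$. Hence $N\ge s$.

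*Part 2, upper bound.* Generic stabilizers are scalar, so polynomial invariants identify the space of classes with a semialgebraic set of dimension $(2p-1)n^2+1$. The quotient map has a semialgebraic section, which is continuous on the strata of some finite stratification [14]. A stratum does not meet the closure of another stratum of the same dimension. Grouping the strata by dimension gives the bound. ∎

## 5 Conclusion

Every exact S.U.S algorithm has at least $n^2$ continuous branches, and $n^2+O(n)$ suffice for any number of matrices. For small positive tolerance, $p\ge n$, and the worst compact set of inputs with diagonal Solution form, the number is exactly $n^2$. Canonical forms with invariant branches need $\Theta(pn^2)$, so for large $p$ they cannot match a direct solver.

Three gaps remain. We have not determined the linear term for unrestricted S.U.S. The bounds for S.U.Eq agree in order only when $m$ and $n$ are comparable. The bounds for canonical forms under $U(n)$ differ asymptotically by a factor of four.
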